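\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\oF}{\overline{\mathbf{F}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\tF}{\widetilde{\mathbf{F}}_n}
\newcommand{\hF}{\widehat{\mathbf{F}}_n}
\newcommand{\E}{\mathbf{E}}
\newcommand{\EG}{\mathbf{E}_{\mathcal G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\op}{o_{\mathbf p}}
\newcommand{\Op}{O_{\mathbf p}}
\newcommand{\toP}{\overset{\mathbf P}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal D}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{Ranks suffice under random right-truncation: product-limit estimation, extreme value index and application}}
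\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent The usual corrections for random truncation compare values of the truncated variable with values of the truncation variable. We show that the two sets of ranks are enough, so that the truncation boundary may be an unknown increasing function. We construct a rank product-limit estimator and bound its distance to the Lynden-Bell estimator by a finite-sample inequality valid for all continuous distributions. Under the classical integrability conditions, the distribution function and the truncation probability are then estimated with no asymptotic loss, the latter from the empirical copula alone. For heavy tails we find the limit law of the error due to ranking, and we show that plugging in the estimated boundary causes a first-order bias. We also obtain asymptotically normal estimators of the extreme value index and of the excess-of-loss premium, whichever of the two tails is the heavier.

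\section{\textbf{Introduction}}

\noindent Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables (rv's) with continuous distribution functions (df's) $\bF$ and $\bG$, such that $p:=\PP(\mathbf X\le\mathbf Y)>0$. Under random right-truncation, the data are $n\geq2$ independent pairs $(X_i,Y_i)$ whose common law $H$ is that of $(\mathbf X,\mathbf Y)$ given $\mathbf X\le\mathbf Y$. With a bar denoting a survival function, the marginals $F$ and $G$ of $H$ satisfy
\[
dF=p^{-1}\oG\,d\bF,\qquad dG=p^{-1}\bF\,d\bG,\qquad C:=\overline G-\overline F=p^{-1}\bF\,\oG .
\]
We write $X_{(j)}:=X_{n-j+1:n}$ for the $j$th largest of the $X_i$. The estimator of $\bF$ due to Lynden-Bell (1971) is
\[
\bF_n(x):=\prod_{j:X_{(j)}>x}\Big(1-\frac1{m_j}\Big),\qquad m_j:=\#\{i:X_i\le X_{(j)}\le Y_i\}.
\]
In extreme value analysis one assumes that, for some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}\label{RV}
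\oF(tx)/\oF(t)\to x^{-1/\gamma_1}\quad\text{and}\quad\oG(tx)/\oG(t)\to x^{-1/\gamma_2},\quad\text{as }t\to\infty .
\end{equation}
The extreme value indices of $F$ and $G$ are then $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $\gamma_2$. Gardes and Stupfler (2015) estimated $\gamma_1$ by combining the Hill estimators of these two indices. Benchaira, Meraghni and Necir (2015) treated the case of equal sample fractions. They also studied $\bF_n$ at an intermediate order statistic and estimated a reinsurance premium, both for $\gamma_1<\gamma_2$. Under the same restriction, Worms and Worms (2016), Benchaira et al.\ (2016) and Haouas et al.\ (2016) estimated $\gamma_1$ by Lynden-Bell integrals.\medskip

\noindent Benchaira et al.\ (2015) describe the dependence between $X$ and $Y$ by a tail copula $R$, which they estimate from the ranks of the data. In fact $R\equiv0$, because $\PP(X>x,Y>y)\le p^{-1}\oF(x)\oG(y)=o(\overline G(y))$ as $x,y\to\infty$; see also Stupfler (2019). Yet the dependence between $X$ and $Y$ is caused by the truncation and by nothing else. So we ask how much of the truncation can be undone from the ranks.\medskip

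\noindent The question has a concrete meaning. Suppose that a claim is recorded when $\mathbf X\le\phi(\mathbf V)$, where $\mathbf V$ is an observed covariate independent of $\mathbf X$ and $\phi$ is an \emph{unknown} continuous, strictly increasing function. Then only the ranks of the $Y_i=\phi(V_i)$ are available, and none of the above estimators can be computed. The obvious remedy is to replace $\phi$ by the tightest boundary compatible with the data. We shall see that this produces a bias as large as the standard error.\medskip

\noindent Our answer is that, to first order, nothing need be lost. We discard the observations lying on the estimated boundary and apply Lynden-Bell's formula to the others. Our main result, Theorem \ref{T2}, bounds the distance between this estimator and $\bF_n$ with no assumption on $\bF$, $\bG$ or $\phi$ beyond continuity. It carries the limit theorems of Woodroofe (1985), He and Yang (1998) and Benchaira et al.\ (2015, Theorem 4.1) over to ranks. We also obtain from ranks an estimator of $\gamma_1$ with asymptotic variance $\gamma_1^4/\gamma^2$. This is smaller than the variances of the estimators cited above, although they use the full data. It requires neither $\gamma_1<\gamma_2$ nor a second-order condition on $\bG$.\medskip

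\noindent Several ingredients are borrowed. The conditional uniformity of the ranks underlies the independence tests of Tsai (1990) and Efron and Petrosian (1992); see also Diaconis et al.\ (2001). In those works the boundary is known. The idea of conditioning on the extreme points of a sample, and of using their completeness to get best unbiased estimators, comes from Baldin and Rei\ss\ (2016) and Rei\ss\ and Selk (2017), who also cover monotone boundaries. Last and Molchanov (2022) give a general theory. These authors take the intensity inside the support to be constant or known, whereas for us it is the unknown of interest. Devroye (1993) and Bai et al.\ (2001) counted the maximal points of a uniform sample from a planar region, and Lemma \ref{L4} is a weighted tail version of that count. The martingale approach to truncation is due to Keiding and Gill (1990). We know of no earlier work on product-limit estimation from ranks with an unknown boundary.\medskip

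\noindent Section \ref{S2} contains the construction and the main results, and Section \ref{S3} illustrates them numerically. The premium is treated in Section \ref{S4}. Section \ref{S5} gives the proofs, which rely on four lemmas proved in the Appendix.

\section{\textbf{Main results}}\label{S2}

\noindent Let $K_j$ be the rank, counted from the largest, of the $Y$-value paired with $X_{(j)}$. Knowing the permutation $K=(K_1,\dots,K_n)$ is the same as knowing the empirical copula. Put $M_0:=0$, $M_j:=\max(K_1,\dots,K_j)$ and $\delta_j:=\I(M_j>M_{j-1})$. We call the $j$th pair a \emph{record} if $\delta_j=1$, that is, if no other pair has both a larger $X$ and a smaller $Y$.

We have $m_j=b_j-j+1$, where $b_j:=\#\{i:Y_i\ge X_{(j)}\}$. The ranks reveal only that $b_j\ge M_j$. The plug-in estimator is therefore
\[
\hF(x):=\prod_{j:X_{(j)}>x}\Big(1-\frac1{M_j-j+1}\Big).
\]
We propose instead the \emph{rank product-limit estimator}
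\begin{equation}\label{def}
\tF(x):=\prod_{j:X_{(j)}>x}(1-w_j),\qquad w_j:=\frac{\I\big(M_j=\max(M_{j-1},j)\big)}{M_j-j+1}.
\end{equation}
It is a df, since $w_n=1$, and it has no tuning parameter. Let $\varphi_n(y):=\max\{X_i:Y_i<y\}$, with $\max\emptyset:=0$, and let $\mathcal G$ be the $\sigma$-field generated by the order statistics of the $X_i$ and those of the $Y_i$.

\begin{theorem}\label{T1}
$(i)$ The function $\varphi_n$ is determined by the records. Given the labels and values of the records, the other pairs are independent, with the law of $(\mathbf X,\mathbf Y)$ given $\mathbf X\le\varphi_n(\mathbf Y)$. If $K_1>1$, then $\tF$ is the Lynden-Bell estimator computed from the corresponding pairs $(X_i,\varphi_n(Y_i))$.

$(ii)$ For every $x$, we have $\E[\tF(x)\mid\mathcal G]=\bF_n(x)$. Among all functions of $K$ and $X_{(1)},\dots,X_{(n)}$ that have this property for every nondecreasing sequence $(b_j)$ with $j\le b_j\le n$, $\tF(x)$ has the smallest conditional variance.
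\end{theorem}

\noindent Let $\Delta_j$ be the jump of $\bF_n$ at $X_{(j)}$. The largest jump is $\Delta_1=1/m_1$.

\begin{theorem}\label{T2}
For all continuous $\bF$ and $\bG$, and all $1\le k\le n$,
\[
\E\Big[\sup_{x\ge X_{(k+1)}}\big|\tF(x)-\bF_n(x)\big|\ \Big|\ \mathcal G\Big]\le91\,\Delta_1^{1/2}\Big(\sum_{j=1}^k\Delta_j^2\Big)^{1/4},
\]
where $X_{(n+1)}:=0$.
\end{theorem}

\noindent The quantity $s_k:=(\sum_{j\le k}\Delta_j^2)^{1/2}$ is the natural scale of the sampling error of $\bF_n$, and the bound equals $91s_k(\Delta_1/s_k)^{1/2}$. Ranking is thus harmless as soon as no single jump dominates. If $\Delta_1$ is of order $1/n$, the bound is of order $n^{-3/4}$.

Whenever \eqref{RV} is assumed, $k=k_n$ denotes integers with $k\to\infty$ and $k/n\to0$, and we set
\[
U:=(1/\overline F)^{\leftarrow},\quad t_n:=U(n/k),\quad T:=X_{n-k:n},\quad\kappa:=\frac{\gamma_1}{\gamma_2},\quad\theta:=\frac{\gamma}{\gamma_2}=\frac{\kappa}{1+\kappa}.
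\]

\begin{corollary}\label{C1}
$(i)$ We always have $\sup_x|\tF(x)-\bF_n(x)|\toP0$.

$(ii)$ If $\int d\bF/\oG<\infty$, then $\sqrt n\sup_x|\tF(x)-\bF_n(x)|\toP0$.

$(iii)$ If \eqref{RV} holds with $\gamma_1<\gamma_2$, then $\sqrt k\sup_{x\ge T}|\tF(x)-\bF_n(x)|/\oF(T)\toP0$.
\end{corollary}

\begin{remark}\label{R1}
Under the condition in $(ii)$, $\sqrt n(\bF_n-\bF)$ converges weakly, in the supremum norm, to a Gaussian process whose paths are continuous functions of $\bF(x)$ (Woodroofe, 1985; Stute and Wang, 2008). Hence $\sqrt n(\tF-\bF)$ has the same limit. Likewise, by $(iii)$, the limit $\mathcal N(0,1/(1-\kappa^2))$ found by Benchaira et al.\ (2015, Theorem 4.1) for $\sqrt k(\oF_n(T)/\oF(T)-1)$ is unchanged when $\tF$ replaces $\bF_n$.
\end{remark}

\noindent To estimate $p$, not even the values of the $X_i$ are needed. Let $\bG_n$ be the Lynden-Bell estimator of $\bG$ and $p_n:=\int\bF_n\,d\bG_n$ the usual full-data estimator of $p$. The statistic
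\[
\widetilde p_n:=n\prod_{j=1}^{n-1}(1-w_j)
\]
depends on the permutation $K$ alone.

\begin{theorem}\label{T3}
If $\int d\bF/\oG<\infty$ and $\int d\bG/\bF<\infty$, then $\sqrt n(\widetilde p_n-p_n)\toP0$.
\end{theorem}

\noindent These are the conditions under which He and Yang (1998) proved that $\sqrt n(p_n-p)$ is asymptotically normal. The next result shows why the records must be discarded and gives the exact price of ranking.

\begin{theorem}\label{T4}
Assume that $\bF$ and $\bG$ have densities $\mathbf f$ and $\mathbf g$ with $x\mathbf f(x)/\oF(x)\to1/\gamma_1$ and $x\mathbf g(x)/\oG(x)\to1/\gamma_2$ as $x\to\infty$, so that \eqref{RV} holds.

$(i)$ The number of records among the top $k$ pairs satisfies $k^{-1/2}\sum_{j\le k}\delta_j\toP\sqrt{2\pi\theta}$.

$(ii)$ If $\gamma_1<\gamma_2$, then
\[
\sqrt k\,\frac{\bF_n(T)-\hF(T)}{\oF(T)}\toP\frac{(1-\theta)\sqrt{2\pi\theta}}{1-2\theta}.
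\]

$(iii)$ If $3\gamma_1<\gamma_2$, then
\[
k^{3/4}\,\frac{\bF_n(T)-\tF(T)}{\oF(T)}\toD\mathcal N\Big(0,\frac{(1-\theta)^2\sqrt{2\pi\theta}}{1-4\theta}\Big).
\]
\end{theorem}

\begin{remark}
Independent $X$ and $Y$ would give about $\log k$ records. By $(i)$, counting records detects the truncation and estimates $\gamma_1/\gamma_2$ consistently, although the tail copula vanishes. By $(iii)$ with $\theta$ small, the exponent in Theorem \ref{T2} is optimal: no bound of order $s_k(\Delta_1/s_k)^a$ holds with $a>1/2$ (use \eqref{sk} below).
\end{remark}

\noindent We turn to the extreme value index. For a statistic $\widehat\beta$, define
\[
S_i:=\frac1{\tF(T)}\int_{(T,\infty)}\Big(\frac xT\Big)^{-\widehat\beta}\log^i\Big(\frac xT\Big)\,d\tF(x),\quad i=0,1,\qquad
\widetilde\gamma_1:=\Big(\frac{S_0}{S_1}-\widehat\beta\Big)^{-1}.
\]
Such power-weighted log-moments are familiar for complete data (Paulauskas and Vai\v ciulis, 2017). Here the power damps the large jumps of $\tF$ at the top of the sample. We assume that, for some $\tau_1<0$, some function $\mathbf A$ of constant sign tending to zero, and all $x>0$,
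\begin{equation}\label{SO}
\lim_{t\to\infty}\frac1{\mathbf A(t)}\Big(\frac{\oF(tx)}{\oF(t)}-x^{-1/\gamma_1}\Big)=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1}.
\end{equation}

\begin{theorem}\label{T5}
Assume \eqref{RV}, \eqref{SO} and $\sqrt k\mathbf A(t_n)\to\lambda\in\mathbb R$. Let $\widehat\beta\toP\beta\ge0$, put $v:=1+\beta\gamma_1$, and suppose that $2v>1+\kappa$. Then
\[
\sqrt k(\widetilde\gamma_1-\gamma_1)\toD\mathcal N\Big(\frac{\lambda(1-\tau_1)v^2}{(v-\tau_1)^2},\ \gamma_1^2\,\frac{v^4\{v^2+(v-1-\kappa)^2\}}{(1+\kappa)(2v-1-\kappa)^3}\Big).
\]
The value $\beta=1/\gamma_2$ is admissible for all $\gamma_1,\gamma_2>0$. It minimizes the variance, which then equals $\gamma_1^2(1+\kappa)^2=\gamma_1^4/\gamma^2$. It is the limit in probability of
\begin{equation}\label{beta}
\widehat\beta:=\frac{\log(M_k/M_{[k/2]})}{\widehat\gamma\,\log2},\qquad\text{where }\ \widehat\gamma:=\frac1k\sum_{j=1}^k\log\frac{X_{(j)}}T .
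\end{equation}
\end{theorem}

\begin{remark}
For $\widehat\beta=0$ and $\gamma_1<\gamma_2$ we recover from ranks exactly the limit law of Benchaira et al.\ (2016, Corollary 3.1), bias included. With \eqref{beta}, the variance is that of the oracle $\widehat\gamma\gamma_2/(\gamma_2-\widehat\gamma)$, which knows $\gamma_2$. The absolute bias increases with $\beta$, so a smaller $\beta$ may be preferable when $\lambda\ne0$.
\end{remark}

\section{\textbf{Numerical illustration}}\label{S3}

\noindent Take $n=10$ and $K=(5,2,7,1,4,10,3,8,6,9)$. The records are at $j=1,3,6$, and
\[
(w_1,\dots,w_{10})=\big(0,\tfrac14,0,\tfrac14,\tfrac13,0,\tfrac14,\tfrac13,\tfrac12,1\big).
\]
The five largest observations thus receive the total mass $1-\frac34\cdot\frac34\cdot\frac23=\frac58$, and $\widetilde p_n=15/16$.

Table \ref{tab} evaluates the asymptotic formulas; it is not a simulation. Its first three columns correspond to the Burr models of Benchaira et al.\ (2015), in which $\theta=1-p$. For the Gardes--Stupfler estimator with equal sample fractions we use the variance $\gamma_1^2\{(1+\kappa)^2+\kappa^2\}$, which follows from the Gaussian representation in Theorem 2.1 of that paper with $R\equiv0$. The last row is the limit in Theorem \ref{T4}$(ii)$ divided by the standard deviation in Remark \ref{R1}, namely $\sqrt{2\pi\theta/(1-2\theta)}$. For $\theta=0.3$, a nominal $95\%$ interval for $\oF(T)$ based on $\hF$ has limiting coverage $42\%$. Based on $\tF$, it has the nominal coverage.

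\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}\hline
$\theta=\gamma_1/(\gamma_1+\gamma_2)$&$0.1$&$0.2$&$0.3$&$0.4$&$0.5$&$0.6$\\\hline
Gardes--Stupfler (full data)&$1.25$&$1.63$&$2.22$&$3.22$&$5.00$&$8.50$\\
Lynden-Bell integral (full data)&$1.30$&$2.01$&$4.44$&$23.40$&--&--\\
$\widetilde\gamma_1$ with \eqref{beta} (ranks of $Y$)&$1.23$&$1.56$&$2.04$&$2.78$&$4.00$&$6.25$\\\hline
Standardized bias of $1-\hF(T)$&$0.89$&$1.45$&$2.17$&$3.54$&--&--\\\hline
\end{tabular}
\medskip
\caption{Asymptotic variances of three estimators of $\gamma_1$, divided by $\gamma_1^2$, and the bias of the plug-in tail estimator.}\label{tab}
\end{table}

\section{\textbf{Application: reinsurance premium with an unknown truncation rule}}\label{S4}

\noindent For $\gamma_1<1$, the net excess-of-loss premium above a retention $u$ is $\Pi(u):=\int_u^\infty\oF(x)\,dx$. Benchaira et al.\ (2015) estimate it by Pareto extrapolation from the level $T$. Their condition $\gamma_1<\gamma_2$ comes from estimating $\oF(T)$ by $\oF_n(T)$. We avoid it by first estimating the odds $\omega:=\oF(T)/\bF(T)$, with the same damping as above. With $\widehat\beta$ given by \eqref{beta}, let
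\[
\widetilde\omega:=(1+\widehat\beta\widetilde\gamma_1)S_0,\qquad
\widetilde\Pi_n(u):=\frac{\widetilde\gamma_1}{1-\widetilde\gamma_1}\,T\Big(\frac uT\Big)^{1-1/\widetilde\gamma_1}\frac{\widetilde\omega}{1+\widetilde\omega}.
\]
This uses only the $k+1$ largest claims and the ranks $K_1,\dots,K_k$.

\begin{theorem}\label{T6}
Assume \eqref{RV} and \eqref{SO} with $\gamma_1<1$ and any $\gamma_2>0$. If $\sqrt k\mathbf A(t_n)\to0$ and $u/t_n\to a\in(0,\infty)$, then
\[
\sqrt k\Big(\frac{\widetilde\Pi_n(u)}{\Pi(u)}-1\Big)\toD\mathcal N\bigg(0,\ 1+\Big\{\kappa+(1+\kappa)\Big(\frac1{1-\gamma_1}+\frac{\log a}{\gamma_1}\Big)\Big\}^2\bigg).
\]
\end{theorem}

\section{\textbf{Proofs}}\label{S5}

\noindent Ties have probability zero and are ignored. We write $\EG$ for expectation given $\mathcal G$, and $\E_j$ for expectation given $\mathcal G$ and $K_1,\dots,K_{j-1}$. We set
\[
P_j:=\prod_{l\le j}(1-1/m_l),\qquad\widetilde P_j:=\prod_{l\le j}(1-w_l),
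\]
so that $\Delta_j=P_{j-1}/m_j$. Under \eqref{RV} we put $g_n:=n\overline G(t_n)$. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Proof of Theorem \ref{T1}}

$(i)$ Say that pair $l$ beats pair $i$ if $X_l>X_i$ and $Y_l<Y_i$. This relation is transitive, and the records are the unbeaten pairs. Hence the maximum defining $\varphi_n(y)$ is attained at a record. Moreover, the set of records is $I$ if and only if no pair of $I$ beats another and each pair outside $I$ is beaten by a pair of $I$. Given the pairs of $I$, the last condition restricts each remaining pair separately to the set $\{x<\varphi_n(y)\}$, which lies in $\{x\le y\}$. This gives the conditional law.

The risk set of the new sample has size
\begin{equation}\label{r}
r(x):=\#\{i:X_i\le x\le\varphi_n(Y_i)\},
\end{equation}
to which the records do not contribute. We have
\begin{equation}\label{rM}
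r(X_{(j)})=\#\{l\ge j:K_l<M_j\}=M_j-j+1-\delta_j .
\end{equation}
So $w_j=1/r(X_{(j)})$ at each non-record. At a record, $w_j=0$ unless $M_j=j$. If $K_1>1$, the first index with $M_j=j$ is not a record, and both products vanish from that index on.\medskip

\noindent$(ii)$ The sample has density $p^{-n}\prod_i\I(x_i\le y_i)$ with respect to $\bF^{\otimes n}\otimes\bG^{\otimes n}$. Under the latter measure, $K$ is uniform and independent of $\mathcal G$. Therefore, given $\mathcal G$, $K$ is uniform on the permutations with $K_j\le b_j$ for all $j$. Any admissible $K_1,\dots,K_{j-1}$ leave exactly $m_j$ values in $\{1,\dots,b_j\}$, so $K_j$ is conditionally uniform on those values. The values that give a record are $M_{j-1}+1,\dots,b_j$. Put
\[
D_j:=b_j-M_{j-1},\qquad q_j:=D_j/m_j=\E_j\delta_j,\qquad\eta_j:=m_jw_j-1 .
\]
If $q_j=1$, then $M_{j-1}=j-1$ and $w_j=\I(K_j=j)$. If $q_j<1$, then
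\begin{equation}\label{eta}
\eta_j=-\delta_j+(1-\delta_j)\frac{q_j}{1-q_j}.
\end{equation}
It follows that
\begin{equation}\label{mom}
\E_j\eta_j=0,\qquad\E_j|\eta_j|\le2q_j,\qquad\E_j\eta_j^2\le2q_j\ \text{ on }\{q_j\le1/2\}.
\end{equation}
In particular $\E_j(1-w_j)=1-1/m_j$, whence $\EG\widetilde P_j=P_j$.

The constraints on $K$ read $M\le b$, so $M=(M_1,\dots,M_n)$ is sufficient for $b=(b_1,\dots,b_n)$. It is also complete. Indeed, let $N(M)\geq1$ be the number of permutations with running maxima $M$, and suppose that $\sum_{M\le b}f(M)N(M)=0$ for all $b$. Every possible value of $M$ is an admissible $b$, so induction on the partial order gives $f=0$. Since $\widetilde P_j$ is a function of $M$, the Lehmann--Scheff\'e theorem applies.\hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

Let $J$ be the first index with $m_J=1$; it exists because $m_n=1$. We have $\Delta_j=0$ for $j>J$, and $\Delta_{j+1}/\Delta_j=(m_j-1)/m_{j+1}\le1$ for $j<J$. The main step is the inequality
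\begin{equation}\label{key}
\sum_{j=1}^n\Delta_j\,\EG q_j^2\le10\Delta_1 .
\end{equation}
For $j<J$, let $q_j^+:=(b_j-M_j)/(m_j-1)\in[0,1]$. The increment $M_j-M_{j-1}$ takes each of the values $1,\dots,D_j$ with conditional probability $1/m_j$, and is zero otherwise. Therefore
\[
q_j-\E_jq_j^+=\frac{D_j}{m_j}-\frac1{m_j-1}\Big(D_j-\frac{D_j(D_j+1)}{2m_j}\Big)=\frac{D_j(D_j-1)}{2m_j(m_j-1)} .
\]
As $D_j^2\le1+2D_j(D_j-1)$, we get
\begin{equation}\label{drift}
q_j^2\le m_j^{-2}+4\,\E_j(q_j-q_j^+).
\end{equation}
Next, $1-q_{j+1}=(M_j-j)/m_{j+1}=(1-q_j^+)\Delta_{j+1}/\Delta_j$. Hence
\[
\Delta_{j+1}q_{j+1}\le\Delta_jq_{j+1}=\Delta_j-\Delta_{j+1}+\Delta_{j+1}q_j^+\le\Delta_j-\Delta_{j+1}+\Delta_jq_j^+,
\]
that is,
\[
\Delta_j(q_j-q_j^+)\le\Delta_j(1+q_j)-\Delta_{j+1}(1+q_{j+1}).
\]
The right-hand sides telescope, and their sum over $j<J$ is at most $2\Delta_1$. Finally, $1/m_j=\Delta_j/P_{j-1}\le\min(1,\Delta_1/z)$ for $z$ in the interval $(P_j,P_{j-1}]$, whose length is $\Delta_j$. Thus
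\[
\sum_{j\le J}\frac{\Delta_j}{m_j^2}\le\int_0^1\min(1,\Delta_1/z)^2\,dz\le2\Delta_1 .
\]
Together with \eqref{drift} and $q_J^2\le1=m_J^{-2}$, these two bounds prove \eqref{key}.

Now $\widetilde P_j-P_j=(1-w_j)(\widetilde P_{j-1}-P_{j-1})-\Delta_j\eta_j$, so that
\[
\widetilde P_j-P_j=-\sum_{l\le j}\Delta_l\eta_l\prod_{l<i\le j}(1-w_i).
\]
The products lie in $[0,1]$ and are nondecreasing in $l$. Summation by parts gives
\[
\max_{j\le k}|\widetilde P_j-P_j|\le2\max_{j\le k}\Big|\sum_{l\le j}\Delta_l\eta_l\Big| .
\]
We split the last sum into two martingales, according to whether $q_l>1/2$ or $q_l\le1/2$. By \eqref{mom} and \eqref{key}, the first satisfies
\begin{equation}\label{bad}
\EG\sum_l\Delta_l|\eta_l|\,\I(q_l>1/2)\le4\sum_l\Delta_l\,\EG q_l^2\le40\Delta_1 .
\end{equation}
By \eqref{mom}, the Cauchy--Schwarz inequality and \eqref{key}, the conditional variance of the second at time $k$ is at most
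\[
2\sum_{l\le k}\Delta_l^2\,\EG q_l\le2s_k\Big(\Delta_1\sum_l\Delta_l\,\EG q_l^2\Big)^{1/2}\le2\sqrt{10}\,s_k\Delta_1 .
\]
Doob's inequality yields $\EG\max_{j\le k}|\widetilde P_j-P_j|\le80\Delta_1+4(2\sqrt{10}\,s_k\Delta_1)^{1/2}$. Since $\Delta_1\le s_k$, this is at most $91(\Delta_1s_k)^{1/2}$.\hfill$\square$

\subsection{Proof of Corollary \ref{C1}}

Let $x^*$ be the right endpoint of $F$. For fixed $x<x^*$, we have $X_{(1)}>x$ with probability tending to one, and then $\Delta_1^e\le\sum_{X_{(j)}>x}m_j^{-e}$ for $e=1,2$.

$(i)$ For $e=1$, Lemma \ref{L1} bounds the mean of this sum by $\int_x^{x^*}d\bF/\bF$, which tends to zero as $x\uparrow x^*$. Hence $\Delta_1\toP0$. As $s_n\le1$, Theorem \ref{T2} gives the result.

$(ii)$ For $e=2$, the mean is at most $2pn^{-1}\bF(x)^{-2}\int_x^{x^*}d\bF/\oG$. Letting $x\uparrow x^*$ gives $\Delta_1=\op(n^{-1/2})$. Choosing $x$ with $F(x)=1/4$ gives $\sum_{j\le n/2}\Delta_j^2=\Op(1/n)$. The $\Delta_j$ are nonincreasing and sum to one, so $\Delta_j\le1/j$. Thus $s_n=\Op(n^{-1/2})$, and Theorem \ref{T2} applies again.

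$(iii)$ Here $\theta<1/2$. By Lemma \ref{L1} and Potter's bounds, $s_k^2=\Op(n^{-1}\int_{t_n/2}^\infty dF/C^2)=\Op(k/g_n^2)$. With Lemma \ref{L2}, this gives, for every $\epsilon>0$,
\begin{equation}\label{sk}
s_k=\Op(\sqrt k/g_n),\qquad\Delta_1=\Op(k^{\theta+\epsilon}/g_n).
\end{equation}
The bound of Theorem \ref{T2} is therefore $\op(\sqrt k/g_n)=\op(\oF(T)/\sqrt k)$.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

Let $Q_n(x,y):=\#\{i:X_i<x,\,Y_i>y\}$, and list the records as $(x_l,y_l)$, $1\le l\le L$, with both coordinates decreasing. At the non-records between records $l$ and $l+1$, the denominator of $w_j$ decreases by unit steps from $Q_n(x_l,y_l)$ to $Q_n(x_{l+1},y_l)+1$. After the last record it decreases from $Q_n(x_L,y_L)$ to $1$. The products telescope:
\[
\tF(x_l)=\prod_{i<l}\frac{Q_n(x_{i+1},y_i)}{Q_n(x_i,y_i)},\qquad
\widetilde p_n=n\,\frac{\prod_{i<L}Q_n(x_{i+1},y_i)}{\prod_{i\le L}Q_n(x_i,y_i)} .
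\]
Each expression is read as zero when a factor of its numerator vanishes.

The pairs $(1/Y_i,1/X_i)$ form another right-truncated sample, which has the same records in reverse order. Its Lynden-Bell estimator at $1/y$ is $\oG_n(y-)$. Its rank estimator, say $\tF^*$, satisfies $\tF^*(1/y_l)=\prod_{i>l}Q_n(x_i,y_{i-1})/Q_n(x_i,y_i)$. Consequently, at every record $(x,y)$ with $Q_n(x,y)>0$,
\begin{equation}\label{HY}
\widetilde p_n=\frac{n\,\tF(x)\,\tF^*(1/y)}{Q_n(x,y)} .
\end{equation}
The two integrability conditions make Corollary \ref{C1}$(ii)$ and Remark \ref{R1} applicable to both samples.

Let $x_0$ maximize $\bF\oG$. For small $\epsilon>0$, the set of $(x,y)$ with $\bF(x)>\bF(x_0)-\epsilon$ and $\oG(y)>\oG(x_0)-\epsilon$ has $H$-measure at least $\epsilon^2/p$. With probability tending to one it contains a pair, and hence a record. Any pair satisfies $\bF(x)\oG(y)\le\bF(x_0)\oG(x_0)$. We can therefore choose records $(x_n',y_n')$ with $\bF(x_n')\toP\bF(x_0)>0$ and $\oG(y_n')\toP\oG(x_0)>0$.

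For $x\le y$ let $Q(x,y):=p^{-1}\bF(x)\oG(y)=n^{-1}\E Q_n(x,y)$, and set
\[
\Phi_n(x,y):=\log\frac{\bF_n(x)}{\bF(x)}+\log\frac{\oG_n(y-)}{\oG(y)}-\log\frac{Q_n(x,y)}{nQ(x,y)} .
\]
By \eqref{HY} and Corollary \ref{C1}$(ii)$, $\log(\widetilde p_n/p)=\Phi_n(x_n',y_n')+\op(n^{-1/2})$. He and Yang (1998) showed that $p_n=n\bF_n(x)\oG_n(x-)/\#\{i:X_i\le x\le Y_i\}$ whenever the denominator is positive. Hence $\log(p_n/p)=\Phi_n(x_0,x_0)$ with probability tending to one. The processes $\sqrt n(\bF_n-\bF)$, $\sqrt n(\bG_n-\bG)$ and $\sqrt n(Q_n/n-Q)$ are asymptotically equicontinuous with respect to $(\bF(x),\bG(y))$. For the first two this follows from Remark \ref{R1}, and for the third from Donsker's theorem for quadrants. So $\Phi_n(x_n',y_n')-\Phi_n(x_0,x_0)=\op(n^{-1/2})$.\hfill$\square$

\subsection{Proof of Theorem \ref{T4}}

Assertion $(i)$ is Lemma \ref{L4} with $e=0$.\medskip

\noindent$(ii)$ Put $\widehat w_j:=1/(M_j-j+1)$, so that $\widehat w_j-w_j=\delta_j\widehat w_j\I(M_j>j)$. Take $z_n:=U(n/k^\epsilon)$ with $\epsilon$ small. By \eqref{rM} and Lemmas \ref{L2} and \ref{L3}, $m_j\widehat w_j\toP1$ and $M_j-j\toP\infty$, uniformly over the $j\le k$ with $X_{(j)}\le z_n$.

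There are $\Op(k^\epsilon)$ indices with $X_{(j)}>z_n$, and for them we use $m_j\ge M_j-j+1\ge K_1-j+1$. As $K_1$ is uniform on $\{1,\dots,m_1\}$, we have $1/K_1=\Op(k^{\theta+\epsilon}/g_n)=\op(k^{-\epsilon})$. These indices therefore contribute $\Op(k^{\theta+2\epsilon}/g_n)=\op(\sqrt k/g_n)$ both to $\sum\widehat w_j$ and to $\sum1/m_j$. Lemma \ref{L4} with $e=1$ now gives
\[
\frac{g_n}{\sqrt k}\sum_{j\le k}(\widehat w_j-w_j)\toP\frac{\sqrt{2\pi\theta}}{1-2\theta}.
\]
We have $\tF(T)-\hF(T)=\sum_{j\le k}(\widehat w_j-w_j)\widetilde P_{j-1}\prod_{j<l\le k}(1-\widehat w_l)$. It follows first that $\hF(T)\toP1$. The coefficients of $\widehat w_j-w_j$ lie in $[\hF(T),1]$, so they tend to one uniformly. We conclude by Lemma \ref{L2}$(i)$ and Corollary \ref{C1}$(iii)$.\medskip

\noindent$(iii)$ Put $\sigma_n:=k^{1/4}/g_n$. Since $\theta<1/4$, \eqref{sk} gives $\max_{j\le k}1/m_j\le\Delta_1/P_k=\op(\sigma_n)$. Write
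\[
P_k-\widetilde P_k=\sum_{j\le k}\frac{a_j\eta_j}{m_j},\qquad a_j:=\widetilde P_{j-1}\prod_{j<l\le k}\Big(1-\frac1{m_l}\Big).
\]
The $a_j$ are predictable and lie in $[\widetilde P_kP_k,1]$, so they tend to one uniformly in probability. By \eqref{bad}, the terms with $q_j>1/2$ contribute $\Op(\Delta_1)$. The other terms are martingale differences bounded by $1/m_j$. By \eqref{eta}, $|\eta_j^2\I(q_j\le1/2)-\delta_j|\le4q_j^2$, and \eqref{key} gives $\sum_{j\le k}q_j^2/m_j^2=\Op(\Delta_1^2)$. Hence, by Lemma \ref{L4} with $e=2$,
\[
\sigma_n^{-2}\sum_{j\le k}\frac{a_j^2\eta_j^2}{m_j^2}\,\I(q_j\le1/2)\toP\frac{\sqrt{2\pi\theta}}{1-4\theta}.
\]
We may multiply all terms by the indicator of the $\mathcal G$-measurable event $\{\max_{j\le k}1/m_j\le\sigma_n\}$. Divided by $\sigma_n$, they then form a bounded martingale difference array whose maximum tends to zero and whose sum of squares converges in probability. Its sum is asymptotically normal with that limit as variance (McLeish, 1974). Lemma \ref{L2}$(i)$ converts the normalization.\hfill$\square$

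\subsection{Proof of Theorem \ref{T5}}

Put $d:=2v-1-\kappa>0$. Choose $\rho\in(\gamma_1/(2v),\gamma)$, which is possible because $\gamma=\gamma_1/(1+\kappa)$, and let $z_n:=t_nk^\rho$. Potter's bounds give $n\overline F(z_n)\to\infty$, so Lemma \ref{L3} applies. Fix a small $\epsilon>0$ and $i\in\{0,1\}$, and let $h(x):=(x/T)^{-\widehat\beta}\log^i(x/T)$. With probability tending to one, we have $K_1>1$, $r>0$ on $[t_n/2,z_n]$, and
\begin{equation}\label{h}
|h(x)|+x|h'(x)|\le c\,(x/t_n)^{-\beta+\epsilon/2}\quad\text{for }x\ge t_n/2 .
\end{equation}
By \eqref{h}, Lemma \ref{L1} and Potter's bounds,
\begin{equation}\label{top}
\int_{(z_n,\infty)}|h|\,(d\tF+d\bF)=\Op\big(\oF(t_n)k^{-\rho(v/\gamma_1-\epsilon)}\big)=\op\big(\oF(t_n)/\sqrt k\big).
\end{equation}

We next introduce a martingale. Let $\bF_n^\circ$ be the Lynden-Bell estimator in Theorem \ref{T1}$(i)$, which equals $\tF$ when $K_1>1$, and put $Z:=\bF_n^\circ/\bF$. By Lemma \ref{L1}, $Z\toP1$ uniformly on $[t_n/2,\infty)$. Given the records and all the $Y_l$, the non-record $X_l$ are independent, with df $\bF/\bF(\varphi_n(Y_l))$ on $(0,\varphi_n(Y_l)]$. Let $\mathbb N$ be their counting measure and $d\mathbb M:=d\mathbb N-r\,d\bF/\bF$. As $x$ decreases, $\mathbb M[x,\infty)$ is a martingale with predictable variation $\int_x^\infty r\,d\bF/\bF$, and $r$ and $Z$ are predictable. Where $r>0$ we have $d\bF_n^\circ=\bF_n^\circ\,d\mathbb N/r$, and hence
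\begin{equation}\label{dZ}
dZ=Z\,d\mathbb M/r,\qquad d\bF_n^\circ=Z\,d\bF+\bF\,dZ .
\end{equation}
Define a signed measure $B_n$ on $(1/2,k^\rho]$, with the convention $1/0:=0$, by
\[
B_n(da):=\frac{\sqrt k}{\oF(t_n)}\,a^{\epsilon-\beta}\,\frac{Z(at_n)}{r(at_n)}\,\mathbb M(t_n\,da).
\]
Let $f$ be bounded and continuous, and let $1/2\le a_1<a_2\le\infty$. By Lemmas \ref{L2}$(i)$ and \ref{L3} and Potter's bounds, the predictable variation of $\int_{(a_1,a_2]}f\,dB_n$ converges in probability to
\begin{equation}\label{pv}
\frac1{(1+\kappa)\gamma_1}\int_{a_1}^{a_2}f(a)^2a^{2\epsilon-d/\gamma_1-1}\,da<\infty .
\end{equation}
The coefficient of $\mathbb M$ in $B_n$ is uniformly $\Op\big(k^{-1/2}\max\{1,k^{\rho(1/\gamma_2-\beta+2\epsilon)}\}\big)$. This is $\op(1)$, since $\rho<\gamma$ and $1/\gamma_2-\beta<1/(2\gamma)$. By Rebolledo's theorem (Andersen et al., 1993, Section II.5), such integrals are jointly asymptotically normal, with mean zero and variances \eqref{pv}. Lenglart's inequality gives $\sup_a|B_n(a,k^\rho]|=\Op(1)$. As $T/t_n\toP1$, it also shows that the integral of $f\,dB_n$ between $1$ and $T/t_n$ is $\op(1)$.

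By \eqref{dZ} and Fubini's theorem,
\begin{equation}\label{dec}
\int_{(T,z_n]}h\,d\bF_n^\circ=Z(T)\int_T^{z_n}h\,d\bF+\int_{(T,z_n]}\psi\,dZ,\qquad\psi(x):=h(x)\bF(x)+\int_x^{z_n}h\,d\bF .
\end{equation}
Let $\|\cdot\|$ be the supremum norm plus the total variation on $[T/t_n,k^\rho]$, and let $f_i(a):=a^{-\epsilon}\log^ia$. From \eqref{h}, Potter's bounds and the identity $d(\psi-h)=-\oF\,dh$, we get $\|a^{\beta-\epsilon}(\psi-h)(at_n)\|=\Op(\oF(t_n))$. Dominated convergence gives $\|a^{\beta-\epsilon}h(at_n)-f_i(a)\|\toP0$. Integration by parts shows that $|\int_{(T/t_n,k^\rho]}f\,dB_n|\le\|f\|\sup_a|B_n(a,k^\rho]|$ for any continuous $f$, random or not. Therefore
\begin{equation}\label{xi}
\frac{\sqrt k}{\oF(t_n)}\int_{(T,z_n]}\psi\,dZ=\int_{(1,k^\rho]}f_i\,dB_n+\op(1)=:\frac{\gamma_1^i}{v^{i+1}}\,\zeta_{n,i}+\op(1).
\end{equation}
By \eqref{pv}, $(\zeta_{n,0},\zeta_{n,1})$ converges to a centred Gaussian vector $(\zeta_0,\zeta_1)$ with
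\begin{equation}\label{cov}
\E\zeta_i\zeta_l=\frac{(i+l)!\,v^{i+l+2}}{(1+\kappa)\,d^{i+l+1}} .
\end{equation}

It remains to expand $\int_T^\infty h\,d\bF$. The convergence in \eqref{SO} holds with an error $o(1)x^{(\tau_1-1)/\gamma_1+\epsilon}$, uniformly for $x$ bounded away from zero (de Haan and Ferreira, 2006, Theorem 2.3.9). With $\widehat v:=1+\widehat\beta\gamma_1$, integration by parts then gives
\[
\frac1{\oF(T)}\int_T^\infty h\,d\bF=\frac{\gamma_1^i}{\widehat v^{\,i+1}}\Big(1+\frac{\mu_i+\op(1)}{\sqrt k}\Big),\quad
\mu_i:=\frac\lambda{\tau_1\gamma_1}\Big\{(1-\tau_1)\Big(\frac v{v-\tau_1}\Big)^{i+1}-1\Big\}.
\]
Recall that $\omega=\oF(T)/\bF(T)$. Combining the last display with \eqref{top}, \eqref{dec} and \eqref{xi}, and dividing by $\tF(T)=Z(T)\bF(T)$, we obtain
\begin{equation}\label{S}
S_i=\omega\,\frac{\gamma_1^i}{\widehat v^{\,i+1}}\Big(1+\frac{\zeta_{n,i}+\mu_i+\op(1)}{\sqrt k}\Big),\qquad i=0,1 .
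\end{equation}
Since $\widehat v/\gamma_1-\widehat\beta=1/\gamma_1$, it follows that
\begin{equation}\label{g}
\sqrt k(\widetilde\gamma_1-\gamma_1)=\gamma_1v\,(\zeta_{n,1}-\zeta_{n,0}+\mu_1-\mu_0)+\op(1).
\end{equation}
The limit has mean $\gamma_1v(\mu_1-\mu_0)=\lambda(1-\tau_1)v^2/(v-\tau_1)^2$. By \eqref{cov}, its variance is $\gamma_1^2v^4(d^2-2vd+2v^2)/\{(1+\kappa)d^3\}$, which is the stated one. As $(1+\kappa)d\le v^2$, the variance is at least $\gamma_1^2(1+\kappa)^2$, with equality when $v=1+\kappa$, that is, when $\beta=1/\gamma_2$.

Finally, \eqref{rM} and Lemmas \ref{L2}$(i)$ and \ref{L3} give $M_k/g_n\toP1$ and $M_{[k/2]}/g_n\toP2^{-\theta}$. Hill's estimator $\widehat\gamma$ is consistent, so the statistic \eqref{beta} tends to $\theta/\gamma=1/\gamma_2$.\hfill$\square$

\subsection{Proof of Theorem \ref{T6}}

Here $v=d=1+\kappa$ and $\mu_0=\mu_1=0$. By \eqref{cov}, $N_0:=\zeta_{n,0}$ and $N_1:=\zeta_{n,1}-\zeta_{n,0}$ are asymptotically independent and standard normal. From \eqref{S} and \eqref{g},
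\[
\sqrt k(\widetilde\gamma_1-\gamma_1)=\gamma_1(1+\kappa)N_1+\op(1),\qquad\sqrt k\log(\widetilde\omega/\omega)=N_0+\kappa N_1+\op(1).
\]
As $\omega\toP0$, we also have $\log\{(1+\widetilde\omega)/(1+\omega)\}=\op(k^{-1/2})$. The uniform version of \eqref{SO} and the identity $\oF(T)=\omega/(1+\omega)$ give
\[
\Pi(u)=T\int_{u/T}^\infty\oF(Tx)\,dx=\frac{\gamma_1}{1-\gamma_1}\,T\Big(\frac uT\Big)^{1-1/\gamma_1}\frac\omega{1+\omega}\,\big(1+\op(k^{-1/2})\big).
\]
By the delta method,
\[
\sqrt k\log\frac{\widetilde\Pi_n(u)}{\Pi(u)}=N_0+\kappa N_1+\Big(\frac1{\gamma_1(1-\gamma_1)}+\frac{\log a}{\gamma_1^2}\Big)\gamma_1(1+\kappa)N_1+\op(1),
\]
which is the assertion.\hfill$\square$\bigskip

\noindent\textbf{Concluding notes}\medskip

\noindent The tail copula of a truncated pair is trivial, but its ranks carry the whole first-order correction for truncation. The truncation boundary therefore need not be known, nor be smooth. When $\gamma_1>\gamma_2$, Theorem \ref{T2} still holds, but we do not claim that $\tF$ and $\bF_n$ have the same limit law; in that range our normal limits concern the damped statistics of Theorems \ref{T5} and \ref{T6}. Independence of $\mathbf X$ and $\mathbf Y$ and the absence of ties are used throughout. The choice of $k$ and the case of double truncation are left open.

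\section{\textbf{Appendix}}

\begin{lemma}\label{L1}
For measurable $f\ge0$ and $e=1,2$,
\[
\E\sum_{j=1}^n\frac{f(X_{(j)})}{m_j^e}\le e\,n^{1-e}\int\frac{f\,dF}{C^e}.
\]
Moreover, $\E\int f\,d\tF=\E\int f\,d\bF_n\le\int f\,d\bF/\bF$.
\end{lemma}

\begin{proof}
Given $X_i=x$, the size of the risk set at $X_i$ is $1+B$, where $B$ is binomial with parameters $n-1$ and $C(x)$. We have $\E(1+B)^{-1}\le1/(nC(x))$ and $\E(1+B)^{-2}\le2\E\{(1+B)(2+B)\}^{-1}\le2/(nC(x))^2$. The last assertion follows from Theorem \ref{T1}$(ii)$ and $\Delta_j\le1/m_j$.
\end{proof}

\noindent Below, $F_n$ and $G_n$ are the empirical df's of the $X_i$ and of the $Y_i$. We use two classical facts (see Wellner, 1978):
\begin{equation}\label{W}
\sup_x\frac{\overline F_n(x)}{\overline F(x)}=\Op(1),\qquad\sup_{x\le y_n}\Big|\frac{\overline G_n(x)}{\overline G(x)}-1\Big|\toP0\quad\text{if }n\overline G(y_n)\to\infty .
\end{equation}

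\begin{lemma}\label{L2}
Assume \eqref{RV}.

$(i)$ We have $C\sim\overline G\sim\oG/p$ and $\overline F\sim(1-\theta)\oF\,\overline G$ at infinity. Hence $\oF(t_n)\sim k/\{(1-\theta)g_n\}$ and $g_n/k\to\infty$. Also $T/t_n\toP1$.

$(ii)$ We have $P_k\toP1$, $\widetilde P_k\toP1$ and $\max_{j\le k}|m_j/(n\overline G(X_{(j)}))-1|\toP0$. For every $\epsilon>0$, $\Delta_1=\Op(k^{\theta+\epsilon}/g_n)$.
\end{lemma}

\begin{proof}
By Potter's bounds, $\int_t^\infty\oG\,d\bF\sim\oF(t)\oG(t)\int_1^\infty\gamma_1^{-1}x^{-1/\gamma-1}dx$, and the last integral equals $1-\theta$. The rest of $(i)$ is standard. The first two limits in $(ii)$ follow from Lemma \ref{L1} with $f=\I_{(t_n/2,\infty)}$. For small $\epsilon'>0$ and $y_n:=t_nk^{\gamma+\epsilon'}$, Potter's bounds give $n\overline F(y_n)\to0$ and, for large $n$, $n\overline G(y_n)\ge g_nk^{-\theta-\epsilon}$. The latter tends to infinity if $\theta+\epsilon<1$. So $X_{(1)}\le y_n$ with probability tending to one, and \eqref{W} gives $b_j/(n\overline G(X_{(j)}))\toP1$ uniformly in $j$. Uniformly in $j\le k$, it also gives $j-1=\Op(1)\,n\overline F(X_{(j)})=\op(1)\,n\overline G(X_{(j)})$. The remaining claims follow, since $m_j=b_j-j+1$ and $\Delta_1=1/b_1$.
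\end{proof}

\begin{lemma}\label{L3}
Assume \eqref{RV}, and let $z_n\ge t_n$ satisfy $n\overline F(z_n)\to\infty$. Then the function $r$ in \eqref{r} satisfies
\[
\sup_{t_n/2\le x\le z_n}\Big|\frac{r(x)}{n\overline G(x)}-1\Big|\toP0 .
\]
\end{lemma}

\begin{proof}
Consider the triangles $\mathcal T(x,y):=\{(x',y'):x<x'\le y'<y\}$, and fix $\xi>1$. For large $x$,
\[
H(\mathcal T(x,\xi x))\ge p^{-1}\{\bF(\sqrt\xi x)-\bF(x)\}\{\bG(\xi x)-\bG(\sqrt\xi x)\}\ge c\,\overline F(x).
\]
Let $x_l:=\xi^lt_n/2$ for $l\ge0$. The probability that some triangle $\mathcal T(x_l,x_{l+1})$ with $x_l\le\xi z_n$ contains no observation is at most $\sum_{x_l\le\xi z_n}1/(cn\overline F(x_l))$. By Potter's bounds this is $O(1/(n\overline F(z_n)))=o(1)$.

Suppose that none of these triangles is empty, and let $x\in[t_n/2,z_n]$. Some pair then has $X>x$ and $Y<\xi^2x$, so $\varphi_n(y)>x$ for all $y\ge\xi^2x$. Consequently
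\[
n\overline G_n(\xi^2x)-n\overline F_n(x)\le r(x)\le n\overline G_n(x).
\]
By \eqref{W} and Lemma \ref{L2}$(i)$, the two bounds divided by $n\overline G(x)$ tend uniformly to $\xi^{-2/\gamma_2}$ and $1$. Let $\xi\downarrow1$.
\end{proof}

\begin{lemma}\label{L4}
Under the density assumptions of Theorem \ref{T4}, if $e\ge0$ and $2e\theta<1$, then
\[
\frac1{\sqrt k}\sum_{j\le k}\delta_j\Big(\frac{g_n}{m_j}\Big)^e\toP\frac{\sqrt{2\pi\theta}}{1-2e\theta}.
\]
\end{lemma}

\begin{proof}
On $\{0<a\le b\}$, the rescaled measure $H(t\,\cdot)/\overline F(t)$ has density
\[
\chi_t(a,b):=\frac{t^2\mathbf f(ta)\mathbf g(tb)}{p\overline F(t)}\to\chi(a,b):=\frac{a^{-1/\gamma_1-1}b^{-1/\gamma_2-1}}{\gamma\gamma_2},
\]
locally uniformly as $t\to\infty$. Fix a compact interval $I\subset(0,\infty)$. Let $L(tI)$ be the number of records with $X\in tI$, and put $\nu:=n\overline F(t)$. A pair $(x,y)$ is a record exactly when $\mathcal T(x,y)$ contains no observation. So
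\[
\E L(tI)=\nu\int_I\int_a^\infty\{1-H(\mathcal T(ta,tb))\}^{n-1}\chi_t(a,b)\,db\,da .
\]
For $a\in I$ and large $t$, the ratio $H(\mathcal T(ta,tb))/\overline F(t)$ is at least $c\min\{1,(b-a)^2\}$. It is equivalent to $\chi(a,a)(b-a)^2/2$ when $t\to\infty$ and $b-a\to0$. The region $b>a+1$ thus contributes $O(\nu\exp(-c\nu))$. In the remaining region we substitute $b=a+s/\sqrt\nu$, and the integrand is then $O(\exp(-cs^2))$. This shows that
\begin{equation}\label{EL}
\E L(tI)\le c\sqrt{n\overline F(t)}\quad\text{for all large }t\text{ and all }n\ge2 .
\end{equation}
For $t=t_n$ we have $\nu=k$, and dominated convergence gives
\[
\frac{\E L(t_nI)}{\sqrt k}\to\int_I\sqrt{\frac{\pi\chi(a,a)}2}\,da=\sqrt{2\pi\theta}\int_I\frac{a^{-1/(2\gamma)-1}}{2\gamma}\,da=:\ell(I).
\]

Let $L'$ count only the records with $b\le a+1$, so that $\E(L(t_nI)-L')\to0$. Then $\E L'(L'-1)$ is at most $k^2$ times the integral of $\{1-H(\mathcal T\cup\mathcal T')\}^{n-2}\chi_{t_n}(a,b)\chi_{t_n}(a',b')$, where $\mathcal T$ and $\mathcal T'$ are the triangles of the two points. Make the same substitution in both points. The inequality $H(\mathcal T\cup\mathcal T')\ge\{H(\mathcal T)+H(\mathcal T')\}/2$ provides a dominating function, and for $a\ne a'$ the two triangles are eventually disjoint. Hence $\limsup k^{-1}\E L'(L'-1)\le\ell(I)^2$, and so $L(t_nI)/\sqrt k\toP\ell(I)$ for every $I$.

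By Lemma \ref{L2}$(ii)$ we may replace $g_n/m_j$ by $\overline G(t_n)/\overline G(X_{(j)})$, and $\overline G(t_n)/\overline G(at_n)\to a^{1/\gamma_2}$ locally uniformly. For fixed $A>1$, the records in $(T,At_n]$ therefore contribute $\int_1^Aa^{e/\gamma_2}\ell(da)+\op(1)$ to the normalized sum. Apply \eqref{EL} to the intervals $[2^lAt_n,2^{l+1}At_n]$, $l\ge0$, and use Potter's bounds. The mean contribution of the records above $At_n$ is then at most $cA^{e/\gamma_2-1/(2\gamma)+\epsilon}$. This tends to zero as $A\to\infty$, because $2e\theta<1$. Finally, $\int_1^\infty a^{e/\gamma_2}\ell(da)=\sqrt{2\pi\theta}/(1-2e\theta)$.
\end{proof}

\section*{\textbf{References}}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
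\item Bai, Z.-D., Hwang, H.-K., Liang, W.-Q. and Tsai, T.-H. (2001). Limit theorems for the number of maxima in random samples from planar regions. \emph{Electron. J. Probab.} \textbf{6}, no.~3.
\item Baldin, N. and Rei\ss, M. (2016). Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.} \textbf{126}, 3716--3732.
\item Benchaira, S., Meraghni, D. and Necir, A. (2015). On the estimation of the extreme value index for randomly right-truncated data and application. arXiv:1502.08012.
\item Benchaira, S., Meraghni, D. and Necir, A. (2016). Tail product-limit process for truncated data with application to extreme value index estimation. \emph{Extremes} \textbf{19}, 219--251. arXiv:1507.01548.
\item Devroye, L. (1993). Records, the maximal layer, and uniform distributions in monotone sets. \emph{Comput. Math. Appl.} \textbf{25}, 19--31.
\item Diaconis, P., Graham, R. and Holmes, S. (2001). Statistical problems involving permutations with restricted positions. In \emph{State of the Art in Probability and Statistics}, IMS, 195--222.
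\item Efron, B. and Petrosian, V. (1992). A simple test of independence for truncated data with applications to redshift surveys. \emph{Astrophys. J.} \textbf{399}, 345--352.
\item Gardes, L. and Stupfler, G. (2015). Estimating extreme quantiles under random truncation. \emph{TEST} \textbf{24}, 207--227.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Haouas, N., Necir, A., Meraghni, D. and Brahimi, B. (2016). A Lynden-Bell integral estimator for the tail index of right-truncated data with a random threshold. arXiv:1611.05147.
\item He, S. and Yang, G.L. (1998). Estimation of the truncation probability in the random truncation model. \emph{Ann. Statist.} \textbf{26}, 1011--1027.
\item Keiding, N. and Gill, R.D. (1990). Random truncation models and Markov processes. \emph{Ann. Statist.} \textbf{18}, 582--602.
\item Last, G. and Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.
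\item Lynden-Bell, D. (1971). A method of allowing for known observational selection in small samples applied to 3CR quasars. \emph{Mon. Not. R. Astron. Soc.} \textbf{155}, 95--118.
\item McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} \textbf{2}, 620--628.
\item Paulauskas, V. and Vai\v ciulis, M. (2017). A class of new tail index estimators. \emph{Ann. Inst. Statist. Math.} \textbf{69}, 461--487.
\item Rei\ss, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} \textbf{23}, 1022--1055.
\item Stupfler, G. (2019). On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. \emph{Extremes} \textbf{22}, 749--769.
\item Stute, W. and Wang, J.-L. (2008). The central limit theorem under random truncation. \emph{Bernoulli} \textbf{14}, 604--622.
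\item Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. \emph{Biometrika} \textbf{77}, 169--177.
\item Wellner, J.A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{45}, 73--88.
\item Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.} \textbf{13}, 163--177.
\item Worms, J. and Worms, R. (2016). A Lynden-Bell integral estimator for extremes of randomly truncated data. \emph{Statist. Probab. Lett.} \textbf{109}, 106--117.
\end{list}}

\end{document}
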